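\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\proofstart}{\noindent{\bf Proof\hspace{2em}}}
\newcommand{\proofend}{\hspace*{\fill}\mbox{$\Box$}\medskip}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\GC}{GREEDY\_CHAINS[$d,\ell$]}
\newcommand{\GU}{GUIDED\_CHAINS[$d,\ell$]}

\begin{document}

\begin{titlepage}
\title{Chains-into-Bins Processes: The Heavily Loaded Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the {\em chains-into-bins} problem, $m$ chains of $\ell$ balls arrive one at a
time. Each is placed on $\ell$ consecutive bins of a cycle of $n$ bins, starting at
one of $d$ random positions. Let $\alpha=m\ell/n$ be the average load. Batu,
Berenbrink and Cooper showed that the greedy rule has maximum load at most
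$\log_d\ln m+O(\alpha^2)$, provided that
$1/(2e)\le\alpha=o(\sqrt{\ln\ln m})$.

We analyze the problem with no upper limit on $m$. Our bounds hold for fixed
$d\ge2$, $\ell\le n/3$ and $\alpha\ge1/(2e)$, with probability tending to one as
$n/\ell\to\infty$. With ties broken uniformly at random, the greedy rule has
maximum load
\[
\alpha+\log_d\ln(n/\ell)\pm O\big(\alpha^{2/3}\sqrt{\ln(\alpha+2)}\big),
\]
which is optimal among online rules up to a factor $1+o(1)$. Unlike for single
balls, the last term cannot be replaced by a constant: it is at least
$\Omega(\min\{\ell,\alpha^{1/3}\})-O(1)$. We also give an online rule which, knowing
$m$ in advance, reduces this term to $O(\ln(1+\min\{\alpha,\ell\}))$, and we prove a
matching lower bound for all online rules.
\end{abstract}
\thispagestyle{empty}
\end{titlepage}

\section{Introduction}

Balls-into-bins processes are a standard model for randomized load balancing. If
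each of $m\ge n$ balls samples $d\ge2$ of $n$ bins independently and uniformly at
random (i.u.r.) and enters the least loaded one, then the maximum load is
$m/n+\log_d\ln n\pm O(1)$ with high probability (w.h.p.). Azar et
al.~\cite{ABKU99} proved this for $m=n$, and Berenbrink et al.~\cite{BCSV06} proved
it for all $m\ge n$. The second result, known as the {\em heavily loaded case},
shows that the excess over the average does not grow as more balls arrive.

Many requests need several adjacent resources at once. A data item striped over
neighbouring disks is an example. To model this, Batu, Berenbrink and
Cooper~\cite{BBC10} introduced the {\em chains-into-bins} problem. The bins form a
cycle, and each of $m$ chains adds one ball to $\ell$ consecutive bins. A chain is
offered $d$ i.u.r.\ starting positions. Their rule, \GC, takes the position for
which the fullest of the $\ell$ bins is least loaded. Write
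\[
N=n/\ell\qquad\mbox{and}\qquad\alpha=m\ell/n .
\]
The main theorem of~\cite{BBC10} bounds the maximum load by
$\log_d\ln m+O(\alpha^2)$, under the condition
$1/(2e)\le\alpha=o(\sqrt{\ln\ln m})$. Thus it applies only while the average load is
negligible compared with the maximum load.

In this paper we remove the upper limit on $\alpha$. Throughout, $d\ge2$ is fixed,
$N\ge3$ and $\alpha\ge1/(2e)$, and ``w.h.p.'' refers to $N\to\infty$. We show that
\GC, with uniformly random tie-breaking, w.h.p.\ has maximum load at most
\[
\alpha+\log_d\ln N+O\big(\alpha^{2/3}\sqrt{\ln(\alpha+2)}\big).
\]
Up to an additive constant, the first two terms are a lower bound for every online
rule. So the maximum load of the greedy rule is $(1+o(1))(\alpha+\log_d\ln N)$,
however large $m$ and $\ell$ are.

In view of~\cite{BCSV06} one might expect the third term to be $O(1)$. We prove
that it is at least $\Omega(\min\{\ell,\alpha^{1/3}\})-O(1)$. We then determine what
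can be achieved by other means. There is an online rule, which knows $m$, whose
maximum load is w.h.p.\ at most
\[
\alpha+\log_d\ln N+O\big(\ln(1+\min\{\alpha,\ell\})\big).
\]
No online rule does better, apart from the constant factor in the last term and an
additive constant. For long chains and $\alpha\ge\ell^3$, the third term is
therefore of order $\ln\ell$ for the best rule, and at least of order $\ell$ for the
greedy rule.

\paragraph{Methods.}
The greedy rule sees only the fullest bin under a chain, but it adds a ball to all
$\ell$ bins. It may reject a position that would fill many nearly empty bins
because of one full bin, and it is not clear that the maximum load stays within a
factor $1+o(1)$ of the average. Our starting point is that the expected increment
of the load vector never has positive inner product with the gradient of the
{\em energy} $\sum_i(L_i-L_{i-1})^2$, where $L_i$ is the load of bin $i$. A smoothed
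version of the energy then shows that most bins are close to the fullest bin near
them. From this we deduce that most bins are close to the average, and a layered
induction handles the rest.

The new rule balances the number of chains starting in each of a collection of
intervals. The intervals merge in pairs whenever the number of remaining chains is
halved. The greedy choice is used only when a chain would land on a bin that is
already well above the final average.

\subsection{Related Work}

The closest work is~\cite{BBC10}, and we know of no later improvement of its bound.
Sanders and V\"ocking~\cite{SV03} analyze the allocation of arcs to a circle with a
single random choice. Layered induction, for upper and for lower bounds, is due to
Azar et al.~\cite{ABKU99}; the upper bound was adapted to chains in~\cite{BBC10}.
Talwar and Wieder~\cite{TW14} treat heavily loaded balls by starting a layered
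induction from a weaker bound, which they obtain from the potential function of
Peres et al.~\cite{PTW15}. Both of our upper bounds follow this two-step plan, with
different first steps. Cycles also appear in {\em graphical}
allocation~\cite{PTW15,BF22}, but there the two choices are adjacent and a ball
occupies one bin.

Our new rule is related to work on online discrepancy. Dwivedi et al.~\cite{DFGR19}
use a second sample to bias the density of a point towards underfull dyadic
intervals, and obtain interval discrepancy $O(\log^3t)$ for $t$ points. We borrow
this way of using the choices. Stages that shorten towards a known deadline are
used by Lenzen et al.~\cite{LPY19}, and Feldheim et al.~\cite{FGL24} use a
multi-stage strategy for thinning. In a model of two-sample thinning,
Lei~\cite{Lei26} uses late arrivals to cancel the imbalance of intervals. Our
logarithmic lower bound accumulates, over all scales, the differences between
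extrema on nearby intervals. Wei~\cite{Wei26} uses a comparison of this kind for
Tusn\'ady's problem. None of these papers considers chains.

\section{Model and Results}\label{model}

The bins are indexed modulo $n$, and an {\em arc} is a set of consecutive bins. A
chain whose first ball, the {\em header}, is put in bin $j$ covers the {\em window}
$W_j=\{j,\dots,j+\ell-1\}$. The {\em load} of a bin is the number of chains covering
it. In step $t=1,\dots,m$, chain $t$ receives $d$ i.u.r.\ choices for its header. An
{\em online rule} selects one of them without seeing the choices of later chains. It
may use the whole history, the parameters $n,\ell,m$, and random bits. \GC\ selects
a choice whose window has the smallest maximum load. We speak of {\em uniform
tie-breaking} if it selects uniformly among the choices attaining this minimum.

In all statements, $d\ge2$ and $c>0$ are arbitrary constants, $N=n/\ell\ge3$, and
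$\alpha=m/N\ge1/(2e)$. We do not assume that $\ell$ divides $n$. Implied constants
depend only on $d$ and $c$. We put
\[
w=\min\{\ell,\alpha^{1/3}\}.
\]
Our main result on the greedy rule is proved in Section~\ref{greedy}.

\begin{theorem}\label{thm:greedy}
With probability $1-O(m^{-c})$, the maximum load of \GC\ with uniform tie-breaking
is at most
\[
\alpha+\log_d\ln N+O\big(\sqrt{\alpha w\ln(\alpha+2)}\big).
\]
With arbitrary online tie-breaking, it is at most $\log_d\ln N+O(\alpha)$, with the
same probability.
\end{theorem}

Since $m\ge N/(2e)$, the second statement already implies Theorem~1
of~\cite{BBC10}. For constant $\ell$, the error term in the first statement is
$O(\sqrt{\alpha\ln(\alpha+2)})$. The next theorem, proved in Section~\ref{guided},
gives an error term that stays bounded as $m$ grows.

\begin{theorem}\label{thm:guided}
There is an online rule \GU, which uses the value of $m$, whose maximum load is at
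most
\[
\alpha+\log_d\ln N+O\big(\ln(1+\min\{\alpha,\ell\})\big)
\]
with probability $1-O(N^{-c})$.
\end{theorem}

Our last theorem shows that this is best possible, and that the greedy rule does
not achieve it. The proof is in Section~\ref{lower}.

\begin{theorem}\label{thm:lower}
There is a constant $\kappa=\kappa(d)>0$ with the following properties.
\begin{itemize}
\item[(a)] For every online rule, with probability $1-O(N^{-c})$ the maximum load is
at least
\[
\alpha+\log_d\ln N+\kappa\ln(1+\min\{\alpha,\ell\})-O(1).
\]
\item[(b)] For \GC\ with uniform tie-breaking, with probability $1-O(N^{-c})$ the
maximum load is at least $\alpha+\log_d\ln N+\kappa w-O(1)$.
\end{itemize}
\end{theorem}

\section{Analysis of \GC}\label{greedy}

This section contains the proof of Theorem~\ref{thm:greedy}. The following notation
is used for all rules in the paper. Time $t$ means the end of step $t$, and we omit
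$t$ when it is clear.

\begin{itemize}
\item $\lambda_j(t)$ is the number of headers in bin $j$.
\item $R_i=\{i-\ell+1,\dots,i\}$ is the set of headers whose windows contain $i$.
The load of bin $i$ is $L_i(t)=\sum_{j\in R_i}\lambda_j(t)$, and the average load is
$t/N$.
\item $M_j(t)=\max_{i\in W_j}L_i(t)$.
\item $S_h(t)=\{j:M_j(t)\ge h\}$ and $\nu_h(t)=|S_h(t)|/n$. A nonempty $S_h$ contains
some $R_i$, so either $\nu_h=0$ or $\nu_h\ge1/N$.
\item $p_j(t)$ is the probability, given the history up to time $t$, that the next
header is put in bin $j$. For every online rule, $p_j\le d/n$.
\item $s_t=(m-t)/N$ is the average load still to arrive, and $\eps=e^{-5}$.
\end{itemize}

We need two standard tools. Part~(1) below holds because
$\exp(\theta X(t)-(e^\theta-1)A(t))$ is a supermartingale for every $\theta>0$.
Part~(2) is Freedman's inequality~\cite{Fre75}.

\begin{lemma}\label{tools}
(1) Let $X(t)$ count how many of the first $t$ events of an adapted sequence occur,
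and let $A(t)$ be the sum of their probabilities, each conditioned on the preceding
history. With probability at least $1-e^{-u}$, we have $X(t)\le2A(t)+u$ for all $t$.
Also $\Prob(X(m)\ge k,\ A(m)\le\mu)\le(e\mu/k)^k$. If $A(m)\le\mu$ always, then
$\E e^{\theta X(m)}\le\exp((e^\theta-1)\mu)$ for $\theta>0$.

(2) If a martingale starts at $0$, has increments of absolute value at most $b$, and
has conditional variances summing to at most $v$, then it reaches $x>0$ with
probability at most $\exp(-x^2/(2v+2bx))$.
\end{lemma}

\subsection{Layered Induction}

The next lemma is a version of Lemma~1 of~\cite{BBC10}.

\begin{lemma}\label{count}
Consider any $X$ allocated chains, and let $x>0$. The fraction of windows containing
a bin covered by at least $x$ of these chains is at most $3X/(xN)$.
\end{lemma}
\proofstart
Take a maximal family of such bins $i$ whose arcs $R_i$ are pairwise disjoint. No
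chain covers two of them, so there are at most $X/x$. The arc of any other such bin
meets one of these arcs. Hence all the arcs together contain at most $3\ell X/x$
headers.
\proofend

We now reduce both upper bounds to a bound on the fraction of windows that have
reached one fixed level $H$.

\begin{lemma}\label{layer}
Let $K\ge1$, let $H\ge0$ be an integer, and put $f(t)=(K/(K+s_t))^2$. Consider an
online rule which, for each $h\ge H$, puts a header in $S_h$ only if all $d$ choices
lie in $S_h$. Outside an event of probability $O((KN)^{-c})$, if
\begin{equation}\label{profile}
\nu_H(t)\le\eps f(t)\qquad\mbox{for all }t\le m,
\end{equation}
then the maximum load is at most $H+\log_d\ln N+O(K)$.
\end{lemma}
\proofstart
Let $P=KN$, which we may assume is large. Put $u=(c+1)\ln P$,
$i^*=\lceil\log_d\ln P\rceil$ and $\gamma=12(i^*)^2u/P$. Define
\[
H_0=H,\quad H_{i+1}=H_i+\lceil K/(i+1)^2\rceil,\qquad
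\beta_0=\eps,\quad\beta_{i+1}=12(i+1)^2\beta_i^d .
\]
As $\sum_{k\ge1}2^{-k}\ln(12k^2)<4$, we have $\beta_i\le\exp(-d^i)$, and so
$\beta_{i^*}\le1/P$.

Let $X_i(t)$ count the chains up to time $t$ whose header is put in the current set
$S_{H_i}$. The corresponding conditional probabilities sum to at most
$A_i(t)=\sum_{t'<t}\nu_{H_i}(t')^d$. By Lemma~\ref{tools}, with probability
$1-O(P^{-c})$ we have $X_i(t)\le2A_i(t)+u$ for all $t$ and all $i\le i^*$. Assuming
this and~\eqref{profile}, we show by induction on $i\le i^*$ that
\begin{equation}\label{ind}
\nu_{H_i}(t)\le\max\{\beta_if(t),\gamma\}\qquad\mbox{for all }t\le m.
\end{equation}

The case $i=0$ is~\eqref{profile}. Suppose that~\eqref{ind} holds for $i$. If
$\nu_{H_i}(t')>0$, then $\nu_H(t')\ge1/N$, and~\eqref{profile} gives
$s_{t'}\le K\sqrt N$. There are at most $P^{3/2}$ such times $t'<m$. Moreover, $f$ is
increasing, $f\le1$, and $\sum_{t'<m}f(t')\le N\int_0^\infty(K/(K+s))^2ds=P$.
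Therefore
\begin{equation}\label{comp}
A_i(t)\le\beta_i^dPf(t)+P^{3/2}\gamma^2\le\beta_i^dPf(t)+P^{-1/3}.
\end{equation}
A bin of load at least $H_{i+1}$ is covered by at least $K/(i+1)^2$ of the chains
counted by $X_i$. For $i<i^*$, Lemma~\ref{count} gives
\[
\nu_{H_{i+1}}(t)\le\frac{3(i+1)^2}{P}\big(2\beta_i^dPf(t)+2u\big)
\le\frac{\beta_{i+1}f(t)+\gamma}{2},
\]
which completes the induction.

Now~\eqref{comp} yields $A_{i^*}(m)\le2P^{-1/3}$. By Lemma~\ref{tools}, this occurs
together with $X_{i^*}(m)\ge\lceil3c\rceil$ with probability $O(P^{-c})$. Finally, the
maximum load is at most $H_{i^*}+X_{i^*}(m)$, and
$H_{i^*}\le H+2K+i^*\le H+\log_d\ln N+O(K)$.
\proofend

This proves the second statement of Theorem~\ref{thm:greedy}. Indeed, take
$H=K=\lceil12\alpha/\eps\rceil$. Then $KN\ge m$ and $f\ge1/4$, and
Lemma~\ref{count} gives $\nu_H\le3\alpha/H\le\eps/4$ with certainty.

For the rest of the section, ties are broken uniformly. We assume $\alpha\ge3$, since
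otherwise we can allocate further chains until $m=\lceil3N\rceil$. Put
$\Lambda=\ln\alpha\ge1$.

\subsection{Comparing a Bin with Its Windows}

We first record the properties of the greedy rule on which the analysis rests.

\begin{lemma}\label{shape}
For \GC\ with uniform tie-breaking, the following hold for every load vector.
\begin{itemize}
\item[(1)] $\sum_{j\in S_h}p_j=\nu_h^d$ for all $h$.
\item[(2)] $(p_{j+1}-p_j)(L_j-L_{j+\ell})\ge0$ for all $j$.
\item[(3)] $\sum_{j\in I}|p_{j+1}-p_j|\le2d/n$ for every arc $I$ of at most $\ell$
bins.
\end{itemize}
\end{lemma}
\proofstart
The header is put in $S_h$ exactly when all choices lie there, which proves~(1). By
symmetry, if $M_j=h$, then $np_j=(\nu_h^d-\nu_{h+1}^d)/(\nu_h-\nu_{h+1})$. This is the
mean of $dx^{d-1}$ over $[\nu_{h+1},\nu_h]$. Hence $p_j$ is a non-increasing function
of $M_j$.

The window $W_{j+1}$ arises from $W_j$ by replacing bin $j$ with bin $j+\ell$. So
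$L_j\ge L_{j+\ell}$ implies $M_j\ge M_{j+1}$ and $p_j\le p_{j+1}$, and likewise with all
inequalities reversed. This proves~(2).

If $j<k<j'\le j+\ell$, then $W_k\subseteq W_j\cup W_{j'}$, and so
$p_k\ge\min\{p_j,p_{j'}\}$. On any $\ell+1$ consecutive indices, $p$ is therefore first
non-decreasing and then non-increasing. Its values lie in $[0,d/n]$, and~(3)
follows.
\proofend

Next we separate the random fluctuations from the drift. For an arc $I$, define the
martingale
\[
\xi_I(t)=\sum_{j\in I}\Big(\lambda_j(t)-\sum_{t'<t}p_j(t')\Big).
\]
Partition the cycle into $\lceil N\rceil\le2N$ arcs, called {\em blocks}, with
between $\ell/2$ and $\ell$ bins each. For a block $B$, let $\zeta_B^a(t)$ be the
maximum of $|\xi_I(t)|$ over the arcs $I$ that have at most $a$ bins and start within
distance $2\ell$ of $B$.

\begin{lemma}\label{noise}
Let $1\le a\le\ell$. With probability $1-O(m^{-c})$, for all $t\le m$,
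\[
\frac1N\sum_B\zeta_B^a(t)^2=O\big(\alpha\Lambda a/\ell+\Lambda^2\big).
\]
\end{lemma}
\proofstart
Cut the cycle into {\em atoms} of $\lceil\ell/\alpha\rceil$ consecutive bins, one of
which may be shorter. If $\ell\le\alpha$, every arc is a union of atoms. Otherwise an
atom has at most $2\ell/\alpha$ bins, so the sum of $p_j(t')$ over an atom and over all
times is at most $2d$. Then $\xi_{I^-}-4d\le\xi_I\le\xi_{I^+}+4d$, where $I^-$ and $I^+$
are obtained by rounding $I$ inwards and outwards to unions of atoms. Thus, at an
additive cost of $4d$, each $\zeta_B^a$ is bounded by a maximum over $O(\alpha^2)$ arcs
of at most $a+4\ell/\alpha$ bins.

Let $v=\alpha a/\ell+1$, and for $1\le k\le\lceil N\rceil$ let
$u_k=\Lambda+\ln(2eN/k)$. Note that $ku_k\ge\ln m$. Choose $k$ blocks, and one of
these arcs and a sign for each block. This can be done in $\exp(O(ku_k))$ ways. Every
bin lies in $O(1)$ of the chosen arcs. Hence the signed sum of the $\xi_I$ is a
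martingale with increments $O(1)$, whose conditional variances sum to $O(kv)$. By
Lemma~\ref{tools}(2), for $C\ge1$ it reaches $Ck(\sqrt{vu_k}+u_k)$ with probability
$\exp(-\Omega(Cku_k))$.

Take $C$ large and apply a union bound. With probability $1-O(m^{-c})$, for all $k$
and $t$, the $k$th largest of the $\zeta_B^a(t)$ is $O(\sqrt{vu_k}+u_k)$. The lemma
follows, as $\sum_ku_k=O(N\Lambda)$ and $\sum_ku_k^2=O(N\Lambda^2)$.
\proofend

Write $L_i=U_i+Z_i$, where
\[
U_i(t)=\sum_{t'<t}\sum_{j\in R_i}p_j(t'),\qquad Z_i(t)=\xi_{R_i}(t),
\]
and define
\[
\omega_i(t)=\max_{j\in R_i}|M_j(t)-U_i(t)| .
\]
If $\omega_i$ is small, then every window containing bin $i$ is judged by the rule as
if its load were about $U_i$.

\begin{lemma}\label{energy}
There is a constant $C_0\ge1$ such that, with $\sigma=C_0\sqrt{\alpha w\Lambda}$, with
probability $1-O(m^{-c})$ we have $\frac1n\sum_i\omega_i(t)^2\le\sigma^2$ for all
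$t\le m$.
\end{lemma}
\proofstart
Let $b=\lceil\ell/w\rceil\le\ell$, and let $\mathcal E$ be the event that the
conclusion of Lemma~\ref{noise} holds for $a=b$ and for $a=\ell$. We smooth the
fluctuations and leave the drift unchanged. Define
\[
Y_i=U_i+\frac1b\sum_{k=0}^{b-1}Z_{i+k},\qquad(\nabla Y)_i=Y_i-Y_{i-1},\qquad
\Psi=\ell\,\|\nabla Y\|_2^2 .
\]
For $k<b$, the quantity $Z_{i+k}-Z_i$ is the difference of the values $\xi_I$ on the
two arcs of $k$ bins starting at $i+1$ and at $i-\ell+1$. Hence
\begin{equation}\label{approx}
|Y_i-L_i|\le2\zeta_B^b\qquad\mbox{for all $i$ within distance $\ell$ of $B$}.
\end{equation}

Condition on the history up to time $t$, and let $J$ be the next header. The vector
$\nabla Y$ changes by $q+g^J-\E g^J$. Here $q_i=p_i-p_{i-\ell}$, and $g^j$ equals $1/b$
on the $b$ bins ending at $j$, equals $-1/b$ on the $b$ bins ending at $j+\ell$, and
is zero elsewhere. We have $\|q\|_2^2\le d^2/n$, $\|g^j\|_2^2\le2/b$ and
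$\|g^j\|_1\le2$. Since $\ell/b\le w$,
\begin{equation}\label{step}
\Psi(t+1)-\Psi(t)\le2\ell\langle\nabla Y,q\rangle+D_{t+1}+O(w),\qquad
D_{t+1}=2\ell\langle\nabla Y,g^J-\E g^J\rangle .
\end{equation}

Summation by parts gives
\[
\langle\nabla Y,q\rangle=-\sum_j(p_{j+1}-p_j)(Y_j-Y_{j+\ell}).
\]
With $L$ in place of $Y$, the right-hand side is at most $0$ by
Lemma~\ref{shape}(2). If $b=1$, then $Y=L$. If $b>1$, then $w=\alpha^{1/3}$ and
$\alpha b/\ell\le2w^2$. In this case~\eqref{approx}, Lemma~\ref{shape}(3) and the
Cauchy--Schwarz inequality show that, on $\mathcal E$,
\[
2\ell\langle\nabla Y,q\rangle\le\frac{16d}{N}\sum_B\zeta_B^b
=O\big(w\sqrt\Lambda+\Lambda\big).
\]
In both cases, on $\mathcal E$ we get from~\eqref{step} that
\begin{equation}\label{sum}
\Psi(t)\le O(mw\Lambda)+\sum_{t'\le t}D_{t'}\qquad\mbox{for all }t\le m.
\end{equation}

The $D_t$ are martingale differences with $|D_{t+1}|=O(\sqrt{w\Psi(t)})$. The vectors
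$g^j$ are translates of each other, so Young's convolution inequality bounds the
conditional variance of $D_{t+1}$ by
\[
4\ell^2\cdot\frac dn\sum_j\langle\nabla Y,g^j\rangle^2\le\frac{16d\,\Psi(t)}N .
\]
Let $\Psi^*=Cmw\Lambda$ for a large constant $C$, and stop the martingale when $\Psi$
first exceeds $\Psi^*$. If this happens by time $m$ and $\mathcal E$ holds, then
by~\eqref{sum} the stopped martingale has reached $\Psi^*/2$. By
Lemma~\ref{tools}(2), the latter event has probability at most
\[
\exp\Big(-\Omega\big(\min\{\Psi^*/\alpha,\sqrt{\Psi^*/w}\}\big)\Big)
\le\exp\Big(-\Omega\big(\min\{CN\Lambda,\sqrt{Cm}\}\big)\Big)\le m^{-c},
\]
because $N\Lambda\ge\ln m$.

It remains to bound $\omega$ when $\mathcal E$ holds and $\Psi\le\Psi^*$. For
$j\in R_i$ we have $M_j=L_k$ for some $k$ with $|k-i|<\ell$. If $i\in B$, then
$|Y_i-U_i|\le\zeta_B^\ell$. Together with~\eqref{approx}, this gives
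\[
\omega_i\le3\zeta_B^\ell+\max_{|k-i|<\ell}|Y_k-Y_i|
\le3\zeta_B^\ell+\Big(\ell\sum_{|k-i|<\ell}(\nabla Y)_k^2\Big)^{1/2}.
\]
Thus $\frac1n\sum_i\omega_i^2=O(\alpha\Lambda+\Lambda^2+\Psi^*/N)=O(\alpha w\Lambda)$.
\proofend

\subsection{Comparing a Bin with the Average}

Let $y_i(t)=U_i(t)-t/N$, so that $\sum_iy_i=0$. The following lemma is
deterministic. It bounds the total excess of all sets of bins at once. The idea is
that a set which nearly attains the bound is well separated in height from its
complement, so that the rule avoids it.

\begin{lemma}\label{sets}
There is a constant $C_1=C_1(d)$ with the following property. If $\sigma\ge1$ and
$\frac1n\sum_i\omega_i(t)^2\le\sigma^2$ for all $t\le m$, then for all $t\le m$ and
every set $A$ of $an$ bins,
\begin{equation}\label{barrier}
\frac1n\sum_{i\in A}y_i(t)\le G(a),\qquad\mbox{where }G(a)=C_1\sigma\sqrt{a(1-a)}.
\end{equation}
\end{lemma}
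\proofstart
Put $\delta=1/(6d)$ and $C_1=23(2d+1)/\delta^2$. We use induction on $t$; the case
$t=0$ is trivial. Assume~\eqref{barrier} at time $t$. A vector $x\in[0,1]^n$ is a
convex combination of indicator vectors, and $G$ is concave. Therefore
\begin{equation}\label{frac}
\frac1n\sum_ix_iy_i\le G\Big(\frac1n\sum_ix_i\Big)\qquad\mbox{for all }x\in[0,1]^n.
\end{equation}

Fix $A$ with $0<a<1$. Let $v=a(1-a)$ and $\psi_j=|W_j\cap A|/\ell$, so that
$\sum_j\psi_j=an$. In the next step, the left-hand side of~\eqref{barrier} changes by
\begin{equation}\label{change}
\frac1N\Big(\sum_jp_j\psi_j-a\Big).
\end{equation}
This is at most $\min\{da,1\}-a\le2dv$. So we may assume that
$\frac1n\sum_{i\in A}y_i>G(a)-2dv$, and it suffices to show that~\eqref{change} is
then at most $0$.

Put $\theta=G'(a)$, $\eta=\delta v$ and $\rho=\sigma/\sqrt\eta$. We have
$G''(z)=-C_1\sigma/(4(z(1-z))^{3/2})$, and $0<z(1-z)\le2v$ for $|z-a|\le\eta$. Hence
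\begin{equation}\label{taylor}
G(a\pm\eta)\le G(a)\pm\eta\theta-C_1\sigma\delta^2\sqrt v/23
=G(a)\pm\eta\theta-(2d+1)\sigma\sqrt v .
\end{equation}
Consider the sets
\[
A^+=\{i\notin A:y_i>\theta-\rho\},\qquad A^-=\{i\in A:y_i<\theta+\rho\}.
\]
If $|A^+|\ge\eta n$, let $x$ be the indicator vector of $A$ with total weight $\eta n$
added evenly on $A^+$. If $|A^-|\ge\eta n$, let $x$ be that vector with total weight
$\eta n$ removed evenly from $A^-$. In the respective cases,
\[
\frac1n\sum_ix_iy_i>G(a)\pm\eta\theta-2dv-\eta\rho
\ge G(a)\pm\eta\theta-(2d+1)\sigma\sqrt v ,
\]
contradicting~\eqref{frac} and~\eqref{taylor}. So both sets have fewer than $\eta n$
elements. By hypothesis, at most $\eta n$ bins have $\omega_i\ge\rho$. Let $X$ consist
of these bins together with $A^+$ and $A^-$. Then $|X|/n\le3\eta=v/(2d)$.

Let $S=\{j:M_j>t/N+\theta\}$, which is one of the sets $S_h$. By the definition of
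$\omega_i$, we have $R_i\subseteq S$ for $i\in A\setminus X$, and $R_i\cap S=\emptyset$
for $i\notin A\cup X$. Consequently $|\psi_j-\mathbf 1_S(j)|\le|W_j\cap X|/\ell$ for all
$j$, and so $\sum_j|\psi_j-\mathbf 1_S(j)|\le|X|$. In particular, $|S|\le an+|X|$. By
Lemma~\ref{shape}(1),
\[
\sum_jp_j\psi_j\le\Big(\frac{|S|}n\Big)^d+\frac{d|X|}n\le a^d+\frac{2d|X|}n
\le a^2+v=a .
\]
Thus~\eqref{change} is at most $0$.
\proofend

We can now finish the proof of Theorem~\ref{thm:greedy}. Suppose that the conclusion
of Lemma~\ref{energy} holds, and let $x>0$. At any time, the fraction of bins with
$\omega_i\ge x$ is at most $(\sigma/x)^2$. The fraction $a$ of bins with $y_i\ge x$
satisfies $ax\le C_1\sigma\sqrt a$ by Lemma~\ref{sets}, so it is at most
$(C_1\sigma/x)^2$.

Put $K=2\sigma\sqrt{(C_1^2+1)/\eps}$ and $H=\lceil\alpha+K\rceil$. Since $j\in R_j$, the
inequality $M_j(t)\ge H$ implies $y_j+\omega_j\ge K+s_t$. Taking $x=(K+s_t)/2$, we get
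\[
\nu_H(t)\le\frac{4(C_1^2+1)\sigma^2}{(K+s_t)^2}=\eps f(t).
\]
This is~\eqref{profile}. As $KN\ge\sqrt m$, Lemma~\ref{layer} with $2c$ in place of
$c$ bounds the maximum load by $\alpha+\log_d\ln N+O(\sigma)$, with probability
$1-O(m^{-c})$.
\proofend

\section{Guiding the Chain Headers}\label{guided}

In this section we define \GU\ and prove Theorem~\ref{thm:guided}. Let
\[
C=5000,\qquad\theta=1/48,\qquad D=\lceil\log_2(1+\min\{\alpha,\ell\})\rceil,\qquad
K=C_2D,\qquad H=\lceil\alpha+K\rceil,
\]
where $C_2$ is a sufficiently large absolute constant. If $\alpha\le16CD$, then
$\alpha=O(1)$, and we use \GC\ and Theorem~\ref{thm:greedy}. We therefore assume
$\alpha>16CD$.

\subsection{The Rule}

The rule simulates an auxiliary process, the {\em guide}, which proposes one of the
first two choices of each chain. If the proposal lies outside the current set $S_H$,
it is accepted. Otherwise the chain is {\em diverted}, that is, it is allocated by
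\GC. In particular, the rule satisfies the hypothesis of Lemma~\ref{layer}. The guide
keeps track of its own proposals only, and ignores the diversions.

\paragraph{Epochs and cells.}
Let $T_0$ be the power of two in $[Cn,2Cn)$, and let $T_k=2^{-k}T_0$ for every integer
$k$. Let $k_0$ be the smallest integer with $T_{k_0}<m$, and let $k_1$ be the largest
with $T_{k_1}\ge2CDN$. Then $k_0\le k_1$, $2^{k_1}\le\ell$ and $2^{k_1-k_0}\le\alpha$. For
$k_0\le k\le k_1$, {\em epoch} $k$ consists of the steps $t\ge1$ with
$m-2T_k<t\le m-T_k$. After the last epoch, the guide always proposes the first choice.

Each epoch has a partition of the bins into {\em cells}. For $k\le0$ the cells are
single bins. For $k>0$ we cut $1,\dots,n$ into intervals of $2^k$ bins and add the
remaining bins to the last interval. We regard a cell as labelled by its epoch. A
cell of epoch $k>k_0$ is the union of at most three cells of epoch $k-1$, its
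{\em children}. For a cell $J$ of epoch $k$, put $\mu_J=T_k|J|/n$. Then $\mu_J\ge C$,
and $\mu_J<4C$ if $k\ge0$. The values $\mu_{J'}$ of the children of $J$ sum to
$2\mu_J$.

\paragraph{Proposals.}
The {\em excess} of $J$ at time $t$ is the number of proposals made in $J$ so far,
minus $t|J|/n$. Let $e_J$ be the excess at the start of the epoch of $J$, and let $c_J$
be the point of $[-\mu_J/4,\mu_J/4]$ nearest to $e_J$. Throughout the epoch we use the
values $\phi_j=-c_J/\mu_J$ for $j\in J$. Given the first two choices $j_1,j_2$, the guide
proposes $j_1$ with probability $(1+\phi_{j_1}-\phi_{j_2})/2$, and $j_2$ otherwise. Thus,
given the history before the epoch, its proposals are independent, and each equals
$j$ with probability
\begin{equation}\label{density}
\frac{1+\phi_j-\bar\phi}n\le\frac3{2n},\qquad\mbox{where }\bar\phi=\frac1n\sum_j\phi_j .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:guided}}

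Let $e'_J$ be the excess of $J$ at the end of its epoch. We call
$o_J=(|e'_J|-\mu_J/8)_+$ the {\em overflow} of $J$, where $x_+=\max\{x,0\}$. The first
lemma shows that overflows do not build up as cells merge.

\begin{lemma}\label{overflow}
There is an event $\mathcal G$ of probability $1-O(e^{-\Omega(N)})$ such that, for
every family $\mathcal J$ of pairwise disjoint cells from any epochs,
\[
\E\Big[\mathbf 1_{\mathcal G}\exp\Big(\theta\sum_{J\in\mathcal J}o_J\Big)\Big]
\le2^{|\mathcal J|}.
\]
\end{lemma}
\proofstart
Let $\mathcal G$ be the event that $|\bar\phi|\le1/16$ in every epoch. Let $\eta_J$ be
the number of proposals in $J$ during its epoch, minus the mean of this number given
the earlier history. By~\eqref{density},
\[
e'_J=(e_J-c_J)-\mu_J\bar\phi+\eta_J .
\]
This also holds in epoch $k_0$, which may have fewer than $T_{k_0}$ steps, because there
all $e_J$ are zero. Below, $J'$ ranges over the children of $J$; cells of epoch $k_0$
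have none. We have
\begin{equation}\label{carry}
|e_J-c_J|=(|e_J|-\mu_J/4)_+\le\sum_{J'}o_{J'} .
\end{equation}
So if $|\bar\phi|\le1/16$, then $o_J\le(\sum_{J'}o_{J'}+|\eta_J|-\mu_J/16)_+$. Define
\[
V_J=e^{-\theta\mu_J/16}\big(e^{\theta\eta_J}+e^{-\theta\eta_J}\big),\qquad
\Phi_J=1+V_J\prod_{J'}\Phi_{J'} .
\]
By induction, $e^{\theta o_J}\le\Phi_J$ provided that $|\bar\phi|\le1/16$ in all epochs up
to and including that of $J$.

Consider $r$ cells of one epoch and numbers $a_J=\pm\theta$. Given the earlier
history, the counts in these cells are multinomial with means at most $3\mu_J/2$. The
conditional expectation of $\exp(\sum_Ja_J\eta_J)$ is therefore at most
\[
\exp\Big(\sum_J\tfrac32\mu_J(e^{a_J}-1-a_J)\Big)\le\exp\Big(\sum_J\theta\mu_J/32\Big).
\]
Hence that of $\prod_JV_J$ is at most $(2e^{-\theta C/32})^r\le8^{-r}$.

For disjoint cells, $\prod_{J\in\mathcal J}\Phi_J$ expands into a sum of products of
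distinct variables $V_J$. Taking expectations epoch by epoch, starting with the last,
shows that its expectation is at most the value obtained by setting every $V_J$ to
$1/8$. With this substitution every $\Phi_J$ is at most $2$, by induction, since
$1+2^3/8=2$. Thus
\begin{equation}\label{phi}
\E\prod_{J\in\mathcal J}\Phi_J\le2^{|\mathcal J|},
\end{equation}
which gives the stated inequality.

It remains to bound the probability of $\mathcal G$. The excesses of the cells of one
epoch sum to zero. So in epoch $k+1$ we have $\bar\phi=\sum_J(e_J-c_J)/T_{k+1}$. If this
is the first epoch with $|\bar\phi|>1/16$, then by~\eqref{carry} the overflows of epoch
$k$ sum to more than $T_k/32$, and the product of their $\Phi_J$ exceeds
$e^{\theta T_k/32}$. Epoch $k$ has at most $T_k/C$ cells. By~\eqref{phi}, this event has
probability at most $2^{T_k/C}e^{-\theta T_k/32}=e^{-\Omega(T_k)}$. We sum over $k$, using
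$T_{k_1}\ge N$.
\proofend

Let $\hat L_i(t)$ be the number of proposals in $R_i$ up to time $t$. Put
\[
z_t=K+s_t,\qquad g(t)=(K/z_t)^{150},
\]
and call bin $i$ {\em bad} at time $t$ if $\hat L_i(t)>\alpha+K-z_t/4$.

\begin{lemma}\label{bad}
With probability $1-O(N^{-c})$, at every time $t\le m$ the fraction of windows
containing a bad bin is at most $\eps g(t)/2$.
\end{lemma}
\proofstart
No bin is bad at time $0$. Let {\em period} $k$ be epoch $k$, extended to time $m$ if
$k=k_1$. Fix $k$ and put $s=T_k/N$. Throughout the period, $s_t\le2s$. So a bin that is
bad at some time of the period satisfies, at the end of the period,
\begin{equation}\label{kbad}
\hat L_i>\alpha+3K/4-s/2 .
\end{equation}

Let $R_i^+$ be the union of the cells of epoch $k_0$ that meet $R_i$. If $k_0\le0$, then
$R_i^+=R_i$. Otherwise at most two of these cells are not contained in $R_i$, and each
has $m|J|/n\le2\mu_J<8C$. Hence
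\[
m|R_i^+|/n\le\alpha+16C,\qquad\mbox{and so}\qquad|R_i^+|\le2\ell .
\]
Epoch $k_0$ has at most $\min\{n,m\}\le2^DN$ cells, so there are at most $2^{D+1}N$
distinct arcs $R_i^+$.

We partition $R_i^+$ into cells. The {\em large} cells are those of epoch $k$ contained
in $R_i^+$. There are at most $2s/C$ of them, since their values $\mu_J$ sum to at most
$2s$. The {\em small} cells are those of earlier epochs that are contained in $R_i^+$
while their parent is not. Each epoch contributes at most four, and only the epochs
$k'$ with $\max\{0,k_0\}\le k'<k_1$ can contribute. So there are at most $4D$ small
cells, each with $\mu_J<4C$.

Let $X_i$ count the proposals that fall in a cell of this partition after the epoch
of that cell, up to the end of period $k$. By~\eqref{density}, cell $J$ contributes at
most $3\mu_J/2$ to the sum of the corresponding conditional probabilities. Large
cells contribute only if $k=k_1$, and then $s<4CD$. The sum is therefore at most
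$36CD$.

At the end of its own epoch, a cell $J$ holds at most $m|J|/n-7\mu_J/8+o_J$ proposals.
The values $\mu_J$ over the partition sum to at least $T_k\ell/n=s$. Hence, at the end
of the period,
\[
\hat L_i\le\alpha+16C-7s/8+\sum_Jo_J+X_i .
\]
For $C_2$ large,~\eqref{kbad} thus implies $\sum_Jo_J+X_i\ge(K+s)/3$.

Now fix $b$ pairwise disjoint arcs $R_i^+$. Apply Markov's inequality to the exponential
moment with parameter $\theta/2$, and separate the overflows from the $X_i$ by the
Cauchy--Schwarz inequality. By Lemmas~\ref{overflow} and~\ref{tools}(1), the
probability that $\mathcal G$ holds and that all $b$ arcs have
$\sum_Jo_J+X_i\ge(K+s)/3$ is at most
\[
\exp\Big(b\big(-\theta(K+s)/6+s/C+O(D)\big)\Big)\le\exp\big(-\theta b(K+s)/8\big).
\]
Take $b=\lceil\gamma N\rceil$, where $\gamma=(\eps/12)(K/(K+2s))^{150}$. The number of
ways to choose the arcs is at most $(e2^{D+1}/\gamma)^b=\exp(O(b(D+s/K)))$. The implied
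constants here do not depend on $C_2$. For $C_2$ large, the probability that
$\mathcal G$ holds and some $b$ bins with disjoint arcs $R_i^+$ satisfy~\eqref{kbad} is
therefore at most $\exp(-\theta b(K+s)/10)$.

As $b\ge\max\{1,(\gamma N)^{1/150}\}$, we have $b(K+s)=\Omega(s+N^{1/150})$. The values of
$s$ are at least $1$ and form a geometric progression. So the sum of these
probabilities over all periods is $O(N^{-c})$.

If there are no such $b$ bins, take a maximal family of bins satisfying~\eqref{kbad}
with disjoint arcs $R_i^+$. It has fewer than $\gamma N$ members. As in
Lemma~\ref{count}, at most $6\ell\gamma N$ windows contain a bin
satisfying~\eqref{kbad}. This is a fraction $6\gamma\le\eps g(t)/2$ for every $t$ in the
period.
\proofend

It remains to account for the diverted chains. Let $X(t)$ be their number up to time
$t$, and let $u=K(\eps N)^{1/150}/48$. By~\eqref{density} and Lemma~\ref{tools}, with
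probability $1-O(N^{-c})$,
\[
X(t)\le3\sum_{t'<t}\nu_H(t')+u\qquad\mbox{for all }t\le m.
\]
Assuming this and the conclusion of Lemma~\ref{bad}, we show by induction on $t$ that
$\nu_H(t)\le\eps g(t)$. A bin of load at least $H$ is either bad or covered by at least
$z_t/4$ diverted chains. By Lemma~\ref{count},
\begin{equation}\label{divert}
\nu_H(t)\le\frac{\eps g(t)}2+\frac{12X(t)}{Nz_t}.
\end{equation}
Suppose first that $\eps g(t)<1/N$. Since $g$ is increasing, the induction hypothesis
gives $\nu_H(t')=0$ for all $t'<t$. Then $X(t)=0$, and the claim follows. Otherwise
$z_t\le K(\eps N)^{1/150}$, which implies $\eps g(t)Nz_t\ge48u$. Also
$\sum_{t'<t}g(t')\le N\int_{z_t}^\infty(K/z)^{150}dz=Nz_tg(t)/149$. So~\eqref{divert}
gives
\[
\nu_H(t)\le\eps g(t)\Big(\frac12+\frac{36}{149}+\frac14\Big)\le\eps g(t).
\]
Since $g\le f$, we have proved~\eqref{profile}. By Lemma~\ref{layer}, the maximum load
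is at most $\alpha+\log_d\ln N+O(D)$ with probability $1-O(N^{-c})$.
\proofend

\section{Lower Bounds}\label{lower}

In this section we prove Theorem~\ref{thm:lower}. Let $m'=m-\lfloor N/12\rfloor$, so
that $m'\ge m/2$ and $m'/N\ge\alpha-1$. Let $\bar M=\frac1n\sum_jM_j(m')$. We first adapt
the lower bound of~\cite{ABKU99} to show that the last $m-m'$ chains add the term
$\log_d\ln N$ to $\bar M$.

\begin{lemma}\label{last}
For every online rule and every history up to time $m'$, with conditional probability
$1-O(N^{-c})$ the final maximum load is at least $\bar M+\log_d\ln N-O(1)$.
\end{lemma}
\proofstart
Let $h=\lfloor\bar M\rfloor$. At time $m'$ we have
$\sum_{k\ge0}\nu_{h+k}=\frac1n\sum_j(M_j-h+1)_+\ge1$. So $\nu_{h+k}\ge2^{-k-1}$ for some
$k\ge0$. Define
\[
\gamma_0=2^{-k-1},\qquad\gamma_{i+1}=\frac{(\gamma_i/2)^d}{96\cdot2^i},
\]
and let $i^*\ge0$ be the smallest $i$ with $\gamma_{i+1}<N^{-1/2}$. The remaining steps
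contain consecutive rounds $i=0,\dots,i^*-1$, where round $i$ has
$\lfloor N/(24\cdot2^i)\rfloor\ge N/(48\cdot2^i)$ steps.

Suppose that $\nu_{h+k+i}\ge\gamma_i$ at the start of round $i$. During the round we
collect {\em witnesses}, which are bins of load greater than $h+k+i$ at pairwise
distance at least $\ell$. Call a header {\em blocked} if its window contains a bin at
distance less than $\ell$ from a witness. Each witness blocks at most $3\ell$ headers.
While there are fewer than $\gamma_iN/6$ witnesses, with probability at least
$(\gamma_i/2)^d$ all choices of the next chain are unblocked members of $S_{h+k+i}$.
Whichever one is selected, the fullest bin of its window becomes a new witness.

The number of witnesses thus stochastically dominates the minimum of $\gamma_iN/6$ and
a binomial variable with mean at least $2\gamma_{i+1}N\ge2\sqrt N$. By the Chernoff
bound, it is at least $\gamma_{i+1}N$ with probability at least $1-e^{-\sqrt N/4}$. In
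that case $\nu_{h+k+i+1}\ge\gamma_{i+1}$ at the end of the round.

There are $O(\ln N)$ rounds, and if all succeed, the maximum load is at least
$h+k+i^*$. Since $\ln(1/\gamma_i)=O((k+1)d^i)$, we have
$i^*\ge\log_d\ln N-\log_d(k+1)-O(1)$. Finally, $k\ge\log_d(k+1)$.
\proofend

Both of our lower bounds on $\bar M$ use the following drift estimate.

\begin{lemma}\label{drift}
Let $1\le r\le Q$. Let $\Gamma_t\ge0$ be an adapted process whose increments have
absolute value at most $6/r$, and have conditional mean at least $1/(3r^2)$ whenever
$\Gamma_t\le Q/(24d)$. Then for each $t\ge r^2Q$ we have $\Gamma_t\ge Q/(48d)$ with
probability $1-O(e^{-\Omega(Q)})$.
\end{lemma}
\proofstart
Let $\theta=1/216$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, and distinguishing whether
$\Gamma_t\le Q/(24d)$, we get
\[
\E e^{-\theta\Gamma_{t+1}}\le\Big(1-\frac\theta{6r^2}\Big)\E e^{-\theta\Gamma_t}
+e^{1-\theta Q/(24d)} .
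\]
For $t\ge r^2Q$ it follows that $\E e^{-\theta\Gamma_t}=O(Q^2e^{-\theta Q/(24d)})$. Now apply
Markov's inequality.
\proofend

\subsection{Proof of Theorem~\ref{thm:lower}(a)}

Let $M_j^a$ be the maximum load of the $a$ bins starting at $j$, and let $\bar M^a$ be
its average over $j$ at time $m'$. This average is non-decreasing in $a$, with
$\bar M^1=m'/N$ and $\bar M^\ell=\bar M$. We show that it gains a constant when $a$ is
tripled.

Fix an integer $a\ge1$ that is a power of $3$ and satisfies $n/m'\le a\le\ell/3$. Call
an index $j$ {\em uneven} if $M_j^a\ne M_{j+2a}^a$. Let $a\Gamma_t$ be the number of
uneven indices at time $t$, and put $Q=n/a$ and $r=1$.

A chain {\em cuts} $j$ if it covers some but not all of the $3a$ bins starting at $j$.
Only the indices that it cuts can change their status. A chain cuts at most $6a$
indices, so $\Gamma$ changes by at most $6$. A given index is cut with probability at
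most $6ad/n$. If the header is $J$, then for each of the $a$ indices
$j=J-2a,\dots,J-a-1$, the value $M_{j+2a}^a$ increases by one and $M_j^a$ is unchanged.
These indices are cut, and those that were not uneven become uneven. So if the chain
cuts $x$ uneven indices, the number of uneven indices changes by at least $a-2x$. The
conditional mean of $x$ is at most $6da\Gamma_t/Q$. Hence the conditional mean of the
increment of $\Gamma$ is at least $1-12d\Gamma_t/Q$, and Lemma~\ref{drift} applies.

Since $m'\ge Q$, with probability $1-O(e^{-\Omega(n/a)})$ at least a fraction $1/(48d)$
of the indices are uneven at time $m'$. Now $M_j^{3a}$ is the maximum of the integers
$M_j^a,M_{j+a}^a,M_{j+2a}^a$. It is at least their mean, and exceeds it by at least $1/3$
if $j$ is uneven. Therefore
\[
\bar M^{3a}\ge\bar M^a+\frac1{144d}.
\]
There are at least $\log_3\min\{\alpha,\ell\}-O(1)$ admissible values of $a$, and the
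failure probabilities sum to $O(e^{-\Omega(N)})$. Thus
$\bar M\ge\alpha+\Omega(\ln(1+\min\{\alpha,\ell\}))-O(1)$, and Lemma~\ref{last} completes
the proof.
\proofend

\subsection{Proof of Theorem~\ref{thm:lower}(b)}

By Lemma~\ref{shape}(3), the greedy rule treats most nearby headers almost equally. We
show that it cannot correct the fluctuations over distances of about $\ell/w$. In
view of part~(a), we may assume $w\ge24d$. Put
\[
r=\frac w{24d},\qquad a=\lfloor\ell/w\rfloor,\qquad Q=\frac na .
\]
Then $1\le a\le\ell/48$ and $Nw\le Q\le2Nw$. So $1\le r\le Q$, and $r^2Q\le m/2\le m'$
because $w^3\le\alpha$. Define
\[
\chi_i=L_{i-a}-2L_i+L_{i+a},\qquad\Gamma=\frac1a\sum_i\big(1-\cos(\chi_i/r)\big).
\]
A chain with header $J$ changes exactly $4a$ of the $\chi_i$. The change is $+1$ for $i$
in $[J-a,J)$ or $[J+\ell,J+\ell+a)$, and $-1$ for $i$ in $[J,J+a)$ or
$[J+\ell-a,J+\ell)$. So $\Gamma$ changes by at most $4/r$.

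Given the history, let $\pi_i$ be the probability that $\chi_i$ changes in the next
step, and let $\delta_i$ be its mean change. Then $\sum_i\pi_i=4a$ and $\pi_i\le4ad/n$.
Moreover $\delta_i=F_i-F_{i-\ell}$, where $F_i=\sum_{k=1}^a(p_{i+k}-p_{i+k-a})$. Covering the
cycle by at most $2N$ arcs of $\ell$ bins and using Lemma~\ref{shape}(3), we obtain
\[
\sum_i|\delta_i|\le2a^2\sum_j|p_{j+1}-p_j|\le\frac{8da^2}\ell .
\]
By the addition formula for the cosine, the mean change of $\Gamma$ equals
\[
\frac{1-\cos(1/r)}a\sum_i\pi_i\cos(\chi_i/r)+\frac{\sin(1/r)}a\sum_i\delta_i\sin(\chi_i/r).
\]
The first sum is at least $4a(1-d\Gamma/Q)$, and $1-\cos(1/r)\ge1/(3r^2)$. For
$\Gamma\le Q/(24d)$, the mean change is therefore at least
\[
\frac2{3r^2}-\frac{8da}{\ell r}\ge\frac1{3r^2}.
\]

By Lemma~\ref{drift}, with probability $1-O(e^{-\Omega(N)})$ we have
$\Gamma\ge Q/(48d)$ at time $m'$. Since $1-\cos x\le|x|$, this implies
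$\frac1n\sum_i|\chi_i|\ge r/(48d)$. The window $W_{i-a}$ contains the bins $i-a$, $i$ and
$i+a$, so
\[
|\chi_i|\le(M_{i-a}-L_{i-a})+2(M_{i-a}-L_i)+(M_{i-a}-L_{i+a}).
\]
Averaging over $i$ gives $4(\bar M-m'/N)\ge r/(48d)$. Thus
$\bar M\ge\alpha-1+\Omega(w)$, and Lemma~\ref{last} completes the proof.
\proofend

\section{Conclusions and Open Problems}

For fixed $d\ge2$ and every average load $\alpha\ge1/(2e)$, we have shown that \GC\
with uniform tie-breaking has maximum load $(1+o(1))(\alpha+\log_d\ln N)$, w.h.p. For
the best online rule that knows $m$, the excess over $\alpha+\log_d\ln N$ is
$\Theta(\ln(1+\min\{\alpha,\ell\}))\pm O(1)$.

We have not determined the order of this excess for the greedy rule. Our bounds place
it between $\Omega(w)-O(1)$ and $O(\sqrt{\alpha w\ln(\alpha+2)})$. In particular, we do
not know whether it is bounded by a function of $\ell$ and $d$ alone. We also do not
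know whether the leading coefficient of $\alpha$ remains $1$ under arbitrary
tie-breaking, since Lemma~\ref{shape} uses uniformity.

\GU\ keeps counts of its proposals and must know the number of chains. It would be
interesting to know whether the bound of Theorem~\ref{thm:guided} can be achieved
without knowing $m$, or by a rule that reads only the loads of the $d$ windows
offered to it.

\end{document}
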